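# Unit-Free Kernels: Which Kernel Topologies Survive a Change of Units?

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel $k$ induces a semi-metric $d_k$ on measures. Call $k$ *unit-free* if, on the measures carried by any compact set, the $d_k$-topology does not depend on the origin, the unit and the orientation chosen for each input feature. We ask:

- **(I)** Which continuous kernels are unit-free?
- **(II)** When is such a kernel characteristic, and what does the completion of the measures then consist of?
- **(III)** When does a change of units merely rescale $d_k$, up to uniformly bounded factors?

We do not assume stationarity. Up to equivalence on compact sets, the unit-free kernels are exactly the finite sums of products of a polynomial kernel in some features and a Matérn-type kernel of mixed smoothness in the others. For these kernels, strict positive definiteness already implies that the completion is a space of Schwartz distributions. Question (III) singles out energy distances and distance covariances.

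## 1 Introduction

The kernel mean embedding $\Phi_k(\mu)=\int k(.,x)\,d\mu(x)$ sends measures to a reproducing kernel Hilbert space (RKHS) $\mathcal H_k$ and so defines a semi-metric $d_k$. Simon-Gabriel and Schölkopf (2016) extended it to Schwartz distributions and compared $d_k$ with the usual topologies. On measures with bounded total variation and a common compact support, they found that all continuous universal kernels induce the same topology (their Section 7.4).

Distributions, however, appear precisely when the total variation is unbounded: the dipole is the limit of $(\delta_h-\delta_0)/h$. In that regime the topology depends on the kernel. It may even depend on whether the inputs are recorded in metres or in feet, which is never the case for the weak or the strong topology of distributions. This leads to question (I).

Some examples are familiar. The RKHS of a polynomial or of a Matérn kernel does not depend on the bandwidth, and one may take sums and tensor products of such kernels. But nothing in the question says that a solution must be stationary or have a spectral density. The kernel may be given on a small ball only, and each change of units may distort $d_k$ by an arbitrary finite factor.

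Theorem 4 nevertheless gives a complete list. For scalar features, a continuous kernel is unit-free if and only if (iff), on compact sets, its semi-metric is equivalent to that of a finite sum of kernels

$$\prod_{i\notin I}(1+x_iy_i)^{m_i}\int_{\mathbb R^I}e^{2\pi \mathrm i\,\xi\cdot(x_I-y_I)}\lambda(\xi)\,d\xi ,$$

where $I$ is a set of features and $\lambda$ changes by a bounded factor when any one frequency is doubled or changes sign. This is the shape of smoothing spline ANOVA models (Wahba, 1990; Gu and Wahba, 1993). There it is a modelling choice. Here it is forced by invariance.

Several consequences follow. An infinitely differentiable kernel is unit-free only if it is a polynomial (Corollary 7). A unit-free kernel that separates finitely supported probability measures has a space of distributions as its completion on every compact set (Theorem 13). For this class, that settles the local form of a question raised in Section 7.6 of Simon-Gabriel and Schölkopf (2016). Finally, uniform constants characterise energy distances and distance covariances (Theorem 14).

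Section 2 fixes notations. Section 3 answers (I), and Section 4 proves the answer from four auxiliary results. Sections 5 and 6 answer (II) and (III). Section 7 discusses earlier work, and Appendix A contains the remaining proofs.

## 2 Definitions and Notations

**Features and changes of units.** We write $\mathbb R^d=X_1\times\dots\times X_n$ with $X_i=\mathbb R^{d_i}$. Each factor is a *feature*, such as a temperature ($d_i=1$) or a position ($d_i=3$). Let $L_i$ be the group of matrices $rO$, with *ratio* $r>0$ and $O$ orthogonal on $X_i$. The *changes of units* form the group $G$ of maps
$$g(x)=(A_ix_i+b_i)_{i\le n},\qquad A_i\in L_i,\ b_i\in X_i .$$
For $I\subset[n]:=\{1,\dots,n\}$, the symbols $X_I$, $L_I$, $G_I$ and $x_I$ refer to the features in $I$. The input space $\mathcal X$ is any non-empty open subset of $\mathbb R^d$.

**Measures and distributions.** $\mathcal M(K)$ is the space of complex measures carried by a compact set $K$, and $g_*\mu$ is the image of $\mu$ under $g$. The space of compactly supported distributions of order at most $m\le\infty$ is $\mathscr E^m$.

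**Kernels.** Kernels are complex-valued, positive definite and continuous. We put $\|\mu\|_k^2=\iint k(x,y)\,d\mu(y)\,d\bar\mu(x)$ and $d_k(\mu,\nu)=\|\mu-\nu\|_k$. We use three facts due to Aronszajn (1950).

- $\mathcal H_{k+k'}=\mathcal H_k+\mathcal H_{k'}$.
- The space of restrictions $\mathcal H_k|_K$, with the quotient norm, is the RKHS of the restricted kernel.
- For compact $K$, $\mathcal H_k|_K\subset\mathcal H_{k'}|_K$ iff $\|.\|_k\le C\|.\|_{k'}$ on $\mathcal M(K)$ for some $C$.

Two kernels are *locally equivalent* if $\mathcal H_k|_K=\mathcal H_{k'}|_K$ for every compact $K\subset\mathcal X$. This means that they induce the same topology on every $\mathcal M(K)$.

**Fourier transform.** We set $e_\xi(x)=e^{2\pi\mathrm i\,\xi\cdot x}$ and $\hat f(\xi)=\int f\,\bar e_\xi$. The inverse transform is $\check f$, and $\langle.,.\rangle$ is the bilinear pairing of distributions with test functions. The sign $\asymp$ means equality up to bounded positive factors.

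**Doubling weights.** A measurable $\omega:X_I\to(0,\infty)$ is *doubling* if $\omega(\xi)\le C\omega(\eta)$ whenever all the numbers $t_i=(1+|\xi_i|)/(1+|\eta_i|)$ lie in $[1/2,2]$. By iteration, there is then an $s$ such that, for all $\xi$ and $\eta$,
$$\omega(\xi)\le C\,\omega(\eta)\prod_{i\in I}\max(t_i,1/t_i)^s. \tag{1}$$
Let $\mathcal W^\omega$ be the Hilbert space of tempered distributions with norm $\|u\|_\omega=\|\omega\hat u\|_{L^2}$. The following are standard consequences of (1) (cf. Hörmander, 1963, Section 2.2). The Schwartz space $\mathcal S$ is dense in $\mathcal W^\omega$, and its elements are bounded multipliers. The space $\mathcal W^\omega$ is $G_I$-invariant and contains $\mathscr C_c^l$ for some finite $l$.

If $\lambda=\omega^{-2}$ is integrable, $\mathcal W^\omega$ is the RKHS of $\kappa(x,y)=\int e_\xi(x-y)\lambda(\xi)\,d\xi$. We call $\kappa$ a *mixed Matérn kernel* with density $\lambda$. When $I=\emptyset$, this means $\kappa=1$.

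## 3 Unit-Free Kernels

### 3.1 The Classification

**Definition 1 (Unit-Free Kernel).** *A kernel $k$ on $\mathcal X$ is unit-free if, for every $g\in G$ and every compact $K$ with $K\cup gK\subset\mathcal X$, there is a constant $C_{g,K}$ such that*
$$\|g_*\mu\|_k\le C_{g,K}\|\mu\|_k\qquad\text{for all }\mu\in\mathcal M(K).$$

As this also applies to $g^{-1}$, it amounts to
$$(\mathcal H_k|_{gK})\circ g=\mathcal H_k|_K. \tag{2}$$

*Remark 2.* For real $k$, the inequalities $d_k(g_*P,g_*Q)\le C_{g,K}\,d_k(P,Q)$ hold for all *probability* measures on $K$ iff $k+1$ is unit-free. Indeed, the real measures of mass zero are the multiples of differences $P-Q$. Squared norms of real and imaginary parts add up. And for any fixed $x_0\in K$, $\|\mu\|_{k+1}\asymp\|\mu-\mu(K)\delta_{x_0}\|_k+|\mu(K)|$.

**Definition 3 (Elementary Kernel).** *Let $I\subset[n]$ and $J=[n]\setminus I$. An elementary kernel of type $I$ is a product $k_\Pi(x_J,y_J)\,\kappa(x_I,y_I)$. Here $\kappa$ is a mixed Matérn kernel on $X_I$, and $k_\Pi$ is a reproducing kernel of a non-zero, finite-dimensional, $G_J$-invariant space $\Pi$ of polynomials on $X_J$.*

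**Theorem 4 (Characterisation of Unit-Free Kernels).** *A kernel on $\mathcal X$ is unit-free iff it is locally equivalent to a finite sum of elementary kernels.*

One direction is immediate. The RKHS $\Pi\otimes\mathcal H_\kappa$ of an elementary kernel is $G$-invariant, hence so is a sum of such spaces, and (2) follows. The converse is proved in Section 4. We first spell out three special cases.

**Corollary 5 (Scalar Features).** *If all $d_i=1$, the factors $k_\Pi$ in Theorem 4 can be taken of the form $\prod_{i\in J}(1+x_iy_i)^{m_i}$.*

*Proof.* By dilation invariance $\Pi$ is spanned by monomials. By translation invariance it contains all their divisors. So it is a finite sum of RKHSs of such products. ∎

**Corollary 6 (A Single Feature).** *If $n=1$, then $k$ is unit-free iff $\mathcal H_k$ is a finite-dimensional $G$-invariant space of polynomials, or $k$ is locally equivalent to a stationary kernel with a radial doubling spectral density.*

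*Proof.* A finite sum of doubling densities is doubling and comparable to a radial one. On compact sets its RKHS contains all polynomials, so it absorbs the terms of type $\emptyset$. If only those terms occur, then $\mathcal H_k|_K=\Pi|_K$ for one space $\Pi$ and all $K$. Taking for $K$ a fixed ball together with an arbitrary point gives $\mathcal H_k=\Pi|_{\mathcal X}$. ∎

**Corollary 7 (Smooth Kernels).** *An infinitely differentiable unit-free kernel is a polynomial. In particular, it is not characteristic.*

*Proof.* All functions in $\mathcal H_k$ are smooth. A term of type $I\neq\emptyset$ would contribute non-smooth functions, because $\mathscr C^l_c\subset\mathcal H_\kappa$. Conclude as in the previous proof. ∎

### 3.2 Could the Statement Be Simpler?

One might hope that a universal unit-free kernel is always locally equivalent to a stationary one. It is not.

*Example 1.* On $\mathbb R\times\mathbb R$, let $\kappa$ have density $(1+|\xi|^2)^{-3}$, and let
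$$k(x,y)=\kappa(x,y)+(1+x_1y_1)\,e^{-|x_2-y_2|}.$$
Suppose that $k$ is locally equivalent to a stationary $k'$. Fix a non-zero $\varphi\in\mathscr C_c^\infty(\mathbb R)$ and put $p_t(\nu)=t\,\|\nu\otimes e_t\varphi\|_{k'}$. As $t\to\infty$, both $p_t(\delta_0)$ and $p_t(\delta_1-\delta_0)$ stay between positive constants. For each fixed $z$, the measure $\delta_z-\delta_0-z(\delta_1-\delta_0)$ annihilates the affine functions, so its $p_t$-norm tends to $0$. Stationarity gives $p_t(\delta_z)=p_t(\delta_0)$, hence
$$|z|\,p_t(\delta_1-\delta_0)\le2p_t(\delta_0)+o(1).$$
This fails for large $z$.

*Example 2.* Corollary 6 needs every ingredient of $G$. Without dilations, the Gaussian kernel is a counterexample. Without translations, $|x|^{1/2}|y|^{1/2}$ is one. Without rotations, $\sum_je^{-|x_j-y_j|}$ is one when $d\ge2$.

Dyadic dilations do not suffice either. On $\mathbb R$, the RKHS of $\sum_{j\in\mathbb Z}2^{-|j|}\cos(2\pi2^j(x-y))$ is invariant under translations, reflections and $x\mapsto2x$. It does not consist of polynomials. Yet along $t=3\cdot2^j$, the norm of the measure $e_t\varphi\,dx$ decays faster than any power of $t$, which (1) forbids for a doubling density.

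## 4 From Changes of Units to Spectral Densities

We first move to the whole of $\mathbb R^d$, where Fourier analysis is available. We then split each function, feature by feature, into a polynomial and a high-frequency part. Finally we compute the norm of the high-frequency parts.

### 4.1 Invariant Spaces on $\mathbb R^d$

**Definition 8 ($G$-Space).** *A $G$-space is a Hilbert space $\mathcal H$ of continuous functions on $\mathbb R^d$, with continuous point evaluations, on which the operators $U_gF=F\circ g$ are bounded, uniformly for $g$ in any compact subset of $G$. We define $G_I$-spaces on $X_I$ in the same way.*

**Lemma 9 (Globalisation).** *If $k$ is unit-free, there is a $G$-space $\mathcal H$ with $\mathcal H|_K=\mathcal H_k|_K$ for every compact $K\subset\mathcal X$.*

*Proof.* See Appendix A.1. ∎

Let $\mathcal H$ be any $G$-space, and let $\tau_bF=F(.-b)$. A dilation of ratio $r$ is a product of at most $1+|\log_2r|$ dilations with ratios in $[1/2,2]$. A long translation is conjugate, by a dilation, to one of length $1$. Hence there is an $a\ge0$ such that, for $b\in\mathbb R^d$ and $A=rO\in L_i$,
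$$\|\tau_b\|\le C(1+|b|)^a,\qquad\|U_A\|\le C\max(r,1/r)^a,\qquad|F(x)|\le C(1+|x|)^a\|F\|. \tag{3}$$

The space $\mathcal H$ is separable, since evaluations at rational points separate its elements. A bounded family that converges pointwise converges weakly in $\mathcal H$. So $g\mapsto U_gF$ is weakly continuous, and the $\mathcal H$-valued integrals below are Bochner integrals that can be evaluated pointwise.

Fix an integer $N>a+d$ and put $|\phi|_N=\sum_{|p|\le N}\|\partial^p\phi\|_{L^1}$. Let $\emptyset\ne J\subset[n]$. An operator on functions of $x_J$ acts on $\mathcal H$ with the other variables as parameters. For $\phi\in\mathcal S(X_J)$, the Fourier multiplier $M_\phi=\int\check\phi(b)\tau_b\,db$ satisfies
$$\|M_\phi\|\le C|\phi|_N. \tag{4}$$

Put $X_J^*=\prod_{i\in J}(X_i\setminus\{0\})$ and $h(\zeta)=\prod_{i\in J}|\zeta_i|^{d_i}$. By polar coordinates, the Haar measure $dA=c\prod_{i\in J}r_i^{-1}dr_i\,dO_i$ of $L_J$ can be normalised so that
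$$\int_{L_J}u(A\eta)\,h(A\eta)\,dA=\int_{X_J}u(\zeta)\,d\zeta\qquad\text{for all }\eta\in X_J^*. \tag{5}$$
For $\Psi\in\mathcal S(X_J\times X_J)$, define
$$T_\Psi f(x)=\Big\langle\hat f(\eta),\int\Psi(\zeta,\eta)\,e_\zeta(x)\,d\zeta\Big\rangle .$$
This is an integral operator whose integral kernel is a Schwartz function. It moves the frequency $\eta$ to $\zeta$ with weight $\Psi(\zeta,\eta)$. The next lemma writes it as a superposition of changes of units.

**Lemma 10 (Transfer).** *Let $\Psi\in\mathscr C_c^\infty(X_J^*\times X_J^*)$ and $\phi_A(\zeta)=h(\zeta)\Psi(\zeta,A^{-1}\zeta)$. Then $T_\Psi$ is bounded on $\mathcal H$, and*
$$\|T_\Psi\|\le C\int_{L_J}|\phi_A|_N\,\|U_{A^\top}\|\,dA .$$

*Proof.* For any continuous $f$ of polynomial growth,
$$M_{\phi_A}(f\circ A^\top)(x)=\big\langle\hat f(\eta),\ h(A\eta)\,\Psi(A\eta,\eta)\,e_{A\eta}(x)\big\rangle .$$
The test function is smooth and compactly supported in $(A,\eta)$, so we may integrate in $A$ inside the bracket. By (5), this gives $T_\Psi=\int M_{\phi_A}U_{A^\top}\,dA$. Now use (4). ∎

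### 4.2 Polynomials and High Frequencies

Let $B_i$ be the closed ball of radius $1/40$ around $0$ in $X_i$, and let $B=\prod_iB_i$. Call a function on $X_I$ *high-pass* if its Fourier transform vanishes on each of the sets $\{|\xi_i|<3\}$, $i\in I$.

**Lemma 11 (Splitting).** *On a $G$-space $\mathcal H$ there are commuting bounded operators $S_1,\dots,S_n$ with the following properties. For $F\in\mathcal H$ and any fixed values of the variables other than $x_i$,*

*(i) $S_iF$ is a polynomial of degree at most $N$ in $x_i\in B_i$;*

*(ii) $F-S_iF$ is a high-pass function of $x_i\in X_i$.*

**Proposition 12 (High-Pass Functions).** *If a $G$-space $\mathcal H$ contains a non-zero high-pass function, there is a mixed Matérn kernel $\kappa$ on $\mathbb R^d$ such that*
$$\{F|_B: F\in\mathcal H\text{ high-pass}\}\ \subset\ \mathcal H_\kappa|_B\ \subset\ \mathcal H|_B .$$

These are proved in Appendices A.2 and A.3.

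### 4.3 Proof of Theorem 4

Let $k$ be unit-free and take $\mathcal H$ from Lemma 9. Every $F\in\mathcal H$ is the sum of the functions
$$F_I=\prod_{i\in I}(1-S_i)\prod_{i\notin I}S_i\,F\ \in\mathcal H,\qquad I\subset[n].$$
Fix $I$, put $J=[n]\setminus I$, and let $\mathcal R=\mathcal H|_{B_J\times X_I}$ with the quotient norm. Let $\mathrm{Pol}_J$ be the space of polynomials on $X_J$ of degree at most $N$ in each feature.

By Lemma 11(i) and polynomial interpolation, the restriction of $F_I$ to $B_J\times X_I$ is a finite sum of products $q\otimes v$. Here $q\in\mathrm{Pol}_J$, and $v$ is a linear combination of sections $F_I(z,.)$ with $z\in B_J$. By Lemma 11(ii), each $v$ is high-pass.

We now separate these products. By the theory of spherical harmonics, $\mathrm{Pol}_J$ is a direct sum of irreducible, pairwise inequivalent representations $\Pi_\ell$ of $L_J$. They are the tensor products of the spaces $|x_i|^{2j}\mathcal Y_l(X_i)$, where $\mathcal Y_l$ denotes the harmonic homogeneous polynomials of degree $l$. (Orthogonal maps determine $l$, and dilations determine $2j+l$. For scalar features, each $\Pi_\ell$ is spanned by one monomial.)

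By the Burnside–Wedderburn theorem, the operators $U_A$, $A\in L_J$, therefore span $\bigoplus_\ell\mathrm{End}(\Pi_\ell)$. They depend polynomially on the ratios, so those with all ratios at most $1$ have the same span. The latter preserve $\mathcal R$, because they map $B_J$ into itself. Consequently, if $(q_{\ell,t})_t$ is a basis of $\Pi_\ell$ and $\sum q_{\ell,t}\otimes v_{\ell,t}\in\mathcal R$, then each $v_{\ell,t}$ lies in
$$\mathcal V_\ell=\{v:\Pi_\ell\otimes v\subset\mathcal R\},\qquad\|v\|^2=\sum_t\|q_{\ell,t}\otimes v\|_{\mathcal R}^2 .$$

Convergence in $\mathcal R$ implies pointwise convergence, so $\mathcal V_\ell$ is complete and has continuous evaluations. The group $G_I$ acts on it with norms no larger than on $\mathcal H$. Thus $\mathcal V_\ell$ is a $G_I$-space.

Discard the indices $\ell$ for which $\mathcal V_\ell$ has no non-zero high-pass element, since they never contribute to $F_I$. For the others, Proposition 12 provides a kernel $\kappa_{I,\ell}$. (If $I=\emptyset$, then $\mathcal V_\ell=\mathbb C$ and we take $\kappa_{I,\ell}=1$.) The two inclusions of that proposition give
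$$\mathcal H|_B=\sum_{I,\ell}\big(\Pi_\ell\otimes\mathcal H_{\kappa_{I,\ell}}\big)\big|_B .$$

All the spaces being restricted here are invariant under $x\mapsto tx$. The equality therefore holds on every $tB$, hence on every compact set. As $\mathcal H$ is translation invariant, it persists when each $\Pi_\ell$ is replaced by the span of its translates. That span is finite-dimensional and $G_J$-invariant, so each summand is now the RKHS of an elementary kernel. ∎

## 5 When Is a Unit-Free Kernel Characteristic?

In general, strict positive definiteness is much weaker than universality. Universality, in turn, does not make the completion a space of distributions. For unit-free kernels these distinctions disappear.

**Theorem 13.** *For a unit-free kernel $k$, the following are equivalent.*

*(i) $k$ is characteristic to the finitely supported probability measures.*

*(ii) $k$ is strictly positive definite.*

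*(iii) $k$ is $c$-universal, that is, characteristic to $\mathscr E^0$.*

*(iv) $k$ is characteristic to $\mathscr E^m$ whenever it is $(m,m)$-times continuously differentiable.*

*(v) The sum in Theorem 4 contains a term of type $[n]$.*

*(vi) For every compact $K\subset\mathcal X$, each $d_k$-Cauchy sequence $(\mu_j)$ in $\mathcal M(K)$ converges in $\mathscr E^\infty$, and its limit is $0$ iff $\|\mu_j\|_k\to0$.*

Condition (vi) identifies the closure of $\Phi_k(\mathcal M(K))$ in $\mathcal H_k$ with a space of distributions supported in $K$.

*Proof.* Clearly (iv) ⇒ (iii) ⇒ (ii) ⇒ (i), and constant sequences show that (vi) ⇒ (iii).

Suppose that (v) fails. Choose non-zero, real, finitely supported measures $\nu_i$ on $X_i$ that annihilate all polynomials up to the largest degree in the sum, with $\nu=\bigotimes_i\nu_i$ carried by $\mathcal X$. Then $\nu$ has mass zero and $\|\nu\|_k=0$, so (i) fails.

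Suppose that (v) holds. Then $\mathcal H_k|_K$ contains the restrictions of all smooth functions. Taking for $K$ a neighbourhood of the support of a given distribution yields (iv).

For (vi), note that the squared semi-norm of an elementary kernel is
$$\sum_t\int|\widehat{\mu^t}(\xi)|^2\lambda(\xi)\,d\xi,$$
where $(q_t)$ is an orthonormal basis of $\Pi$ and $\mu^t$ is the marginal of $\bar q_t\mu$ on $X_I$. By (1), $L^2(\lambda)$ embeds continuously and injectively into $\mathcal S'$. The term of type $[n]$ thus shows that a Cauchy sequence converges in $\mathcal S'$ to some $D$, and that $D=0$ if $\|\mu_j\|_k\to0$. As the supports stay in $K$, the convergence holds in $\mathscr E^\infty$. Conversely, if $D=0$, then for every term the marginals $\mu_j^t$ tend to $0$ in $\mathcal S'$. Their Fourier transforms are Cauchy in $L^2(\lambda)$, so they tend to $0$ there too. ∎

## 6 When Are the Constants Uniform?

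Assume, after a change of units, that $B\subset\mathcal X$. Let $\mathcal M^\circ$ be the space of measures on $B$ that annihilate every continuous function which does not depend on all $n$ features. It contains the differences $P-Q$ when $n=1$, and the differences between a joint law and the product of its marginals when $n=2$. For $\alpha\in(0,2)^n$ and $\mu\in\mathcal M^\circ$, put
$$E_\alpha(\mu)=\int|\hat\mu(\xi)|^2\prod_i|\xi_i|^{-d_i-\alpha_i}\,d\xi .$$
Up to a constant, this is the squared energy distance for $n=1$ and the squared distance covariance for $n=2$ (Székely et al., 2007). We identify $r\in(0,1]^n$ with the map $x\mapsto(r_ix_i)_i$.

**Theorem 14.** *For a strictly positive definite unit-free kernel $k$, the following are equivalent.*

*(i) There are numbers $c(r)$ such that $\|r_*\mu\|_k\asymp c(r)\|\mu\|_k$, uniformly in $r\in(0,1]^n$ and $\mu\in\mathcal M^\circ$.*

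*(ii) There is an $\alpha\in(0,2)^n$ such that $\|\mu\|_k^2\asymp E_\alpha(\mu)$ on $\mathcal M^\circ$.*

*Proof.* See Appendix A.4. ∎

## 7 Conclusion

**Comparison with Related Literature.** Exact invariance is a classical way to select kernels. It underlies the power-law covariances of Matheron (1973) and the splines of Duchon (1977). Székely and Rizzo (2012) characterised distance covariance by exact invariance and equivariance, among weighted $L^2$ distances of characteristic functions. Theorem 14 is a counterpart up to constants, in which the weighted $L^2$ form is a conclusion.

Other uniqueness theorems for invariant Hilbert spaces assume an isometric or uniformly bounded group action (Arazy and Fisher, 1985; Toft et al., 2020). Definition 1 assumes no such bound. Accordingly it admits a large family of spaces, including the non-stationary one of Example 1.

Two earlier results come closest to Theorem 4. Ikeda et al. (2019, Proposition 9) determine the affine maps that act boundedly on the RKHS of a stationary kernel on $\mathbb R^d$ with bounded spectral density. They start from a spectral density, whereas our main task is to produce one. Mikhailets and Murach (2015, Theorem 2.7) prove that the spaces $\mathcal W^\omega$ with radial doubling $\omega$ are exactly the Hilbert interpolation spaces of the Sobolev scale. Their hypothesis places the space between two Sobolev spaces and asks for invariance under every operator bounded on both. Corollary 6 reaches the same spaces, locally, from a finite-dimensional group alone. We know of no earlier classification with several features.

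Some of our tools have known origins. Lemma 10 is a form of the orthogonality relations behind continuous wavelet transforms (Duflo and Moore, 1976; Bernier and Taylor, 1996). The frequency decomposition in Appendix A.3 is that of modulation spaces (Feichtinger, 1983). The Baire argument in Appendix A.1 is standard for semigroups, and Appendix A.4 uses the limit of Hyers (1941).

**Future Work.** Our equivalences are local, so they say nothing about measures escaping to infinity. We have also used the continuity of $k$, and counted the reversal of a scale as a change of units. It would be interesting to remove these assumptions, and to treat the smaller group of translations and scalar dilations. For $d\ge2$ that group has infinitely many orbits in frequency space, and the present method does not apply.

## Appendix A Proofs

### A.1 Proof of Lemma 9

After a change of units, $\mathcal X$ contains the closed unit ball $\mathbb B$. Let $\mathcal F=\mathcal H_k|_{\mathbb B}$, and let $G_0$ be the open semigroup of those $g\in G$ that map $\mathbb B$ into its interior. For $g\in G_0$, let $c(g)$ be the norm of $f\mapsto f\circ g$ on $\mathcal F$. It is finite by (2) and the closed graph theorem, and it is submultiplicative. It is also lower semi-continuous, because $c(g)\le t$ iff $t^2k(x,y)-k(gx,gy)$ is positive definite on $\mathbb B$.

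We claim that $c$ is locally bounded. Given $g_0\in G_0$, the set $\{g\in G_0:g^{-1}g_0\in G_0\}$ is open and contains $(1-\epsilon)\,\mathrm{id}$ for small $\epsilon$. By Baire's theorem, $c$ is bounded on a non-empty open subset $V$ of it. Pick $g_1\in V$. By submultiplicativity, $c$ is bounded on $Vg_1^{-1}g_0$, which is a neighbourhood of $g_0$.

By (2), the operator $Zf=f(./2)$ maps $\mathcal F$ *onto* $\mathcal F$. By the open mapping theorem, each $f$ has a preimage of norm at most $C_0\|f\|$, for some $C_0\geq 1$. For a function $F$ on $\mathbb R^d$, put $F^{(j)}=F(2^j.)|_{\mathbb B}$. Let $\mathcal H$ consist of those $F$ for which all $F^{(j)}$ lie in $\mathcal F$ and
$$\|F\|^2=\sum_{j\ge0}(2C_0)^{-2j}\|F^{(j)}\|_{\mathcal F}^2<\infty .$$
This is the closed subspace of a weighted $\ell^2(\mathcal F)$ defined by the equations $ZF^{(j+1)}=F^{(j)}$. So it is a Hilbert space of continuous functions with continuous evaluations. Taking successive preimages under $Z$ shows that $\mathcal H|_{\mathbb B}=\mathcal F$.

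Let $g(x)=Ax+b$ range over a compact subset of $G$, and choose $l\in\mathbb N$ with $\|A\|+|b|\le2^{l-1}$ on that set. Then
$$(F\circ g)^{(j)}=F^{(j+l)}\circ g_j,\qquad g_j(x)=2^{-l}(Ax+2^{-j}b).$$
All the $g_j$ lie in one compact subset of $G_0$. Hence $\|F\circ g\|\le C\|F\|$, and $\mathcal H$ is a $G$-space.

Finally, given a compact $K\subset\mathcal X$, choose $g$ with $gK\subset\mathbb B$. Then
$$\mathcal H_k|_K=(\mathcal H_k|_{gK})\circ g=(\mathcal H|_{gK})\circ g=\mathcal H|_K .\qquad∎$$

### A.2 Proof of Lemma 11

Choose $\chi_i\in\mathscr C_c^\infty(X_i)$, equal to $1$ on $B_i$ and supported in $\{|x|<1/20\}$. Choose a smooth, $10\mathbb Z^{d_i}$-periodic function $\gamma_i$ of mean value $1$ that vanishes for $|\zeta|\le3$. The multiplier $M_{\gamma_i}$ is an absolutely convergent combination of translations by $\frac1{10}\mathbb Z^{d_i}$, in which the identity has coefficient $1$. So, for smooth $v$,
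$$M_{\gamma_i}(\chi_iv)\ \text{ is high-pass and equals }v\text{ on }B_i. \tag{6}$$

We now work with $J=\{i\}$. Let $\sigma\in\mathscr C_c^\infty(X_i)$ equal $1$ for $|\eta|\le3$ and $0$ for $|\eta|\ge4$. Put
$$R(t)=e^{2\pi\mathrm it}-\sum_{l\le N}\frac{(2\pi\mathrm it)^l}{l!},\qquad\Psi(\zeta,\eta)=\gamma_i(\zeta)\,\sigma(\eta)\int\chi_i(x)R(x\cdot\eta)\,\bar e_\zeta(x)\,dx,$$
and define $S_i=M_\sigma-T_\Psi$.

For $x\in B_i$, (6) gives $\int\Psi(\zeta,\eta)e_\zeta(x)\,d\zeta=\sigma(\eta)R(x\cdot\eta)$. Hence
$$S_if(x)=\sum_{l\le N}\Big\langle\hat f(\eta),\ \sigma(\eta)\frac{(2\pi\mathrm i\,x\cdot\eta)^l}{l!}\Big\rangle ,$$
which proves (i). The Fourier transform of $f-S_if$ is $(1-\sigma)\hat f+\langle\hat f,\Psi(\zeta,.)\rangle$, which proves (ii). The $S_i$ are absolutely convergent integral operators in different variables, so they commute.

It remains to show that $T_\Psi$ is bounded on $\mathcal H$. For $0<\epsilon<1$, Lemma 10 applies to
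$$\Psi_\epsilon(\zeta,\eta)=\Psi(\zeta,\eta)\,\sigma(\epsilon\zeta)\,(1-\sigma(\eta/\epsilon)).$$
The Schwartz function $\Psi$ is supported in $\{|\zeta|\ge3,\ |\eta|\le4\}$ and vanishes to order $N+1$ at $\eta=0$. So for $|p|+|p'|\le N$ and every $s$, uniformly in $\epsilon$,
$$|\partial_\zeta^p\partial_\eta^{p'}\Psi_\epsilon(\zeta,\eta)|\le C_s\,|\zeta|^{-s}\,|\eta|^{N+1-|p'|}. \tag{7}$$
Let $A$ have ratio $r$. The function $\phi_A(\zeta)=|\zeta|^{d_i}\Psi_\epsilon(\zeta,A^{-1}\zeta)$ vanishes unless $r\ge3/4$. By (7) and the chain rule, $|\phi_A|_N\le Cr^{-N-1}$. With (3), this gives
$$\sup_\epsilon\|T_{\Psi_\epsilon}\|\le C\int_{3/4}^\infty r^{a-N-1}\,\frac{dr}r<\infty .$$

By (3), any section $f$ of $F\in\mathcal H$ satisfies $|\langle\hat f,\beta\rangle|\le C_f|\beta|_N$. By (7) and dominated convergence, $\int\Psi_\epsilon(\zeta,.)e_\zeta(x)\,d\zeta$ converges in $|.|_N$ to the same expression with $\Psi$. So $T_{\Psi_\epsilon}F\to T_\Psi F$ pointwise. This family is bounded in $\mathcal H$, hence $T_\Psi F\in\mathcal H$ and $\|T_\Psi F\|\le C\|F\|$. ∎

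### A.3 Proof of Proposition 12

Here $J=[n]$. Let $\Xi=\{\xi:|\xi_i|\ge2\text{ for all }i\}$. Let $\mathcal D_\xi$ be the space of test functions supported in the open unit ball around $\xi$.

**Step 1: rank-one operators.** Let $\xi\in\Xi$ and $\alpha,\beta\in\mathcal D_\xi$. Apply Lemma 10 to $\Psi=\alpha\otimes\beta$, for which $T_\Psi F=\langle\hat F,\beta\rangle\check\alpha$.

If $\phi_A\ne0$, then $A$ maps some point of the unit ball around $\xi$ into that ball. So all ratios of $A$ lie in $[1/3,3]$, and $|A\xi-\xi|\le4$. For such $A$ we have $h(A\xi)\ge3^{-d}h(\xi)$. Applying (5) to the indicator of the ball of radius $4$ around $\xi$ shows that these $A$ form a set of Haar measure at most $C/h(\xi)$. On this set, $\|U_{A^\top}\|\le C$ and $|\phi_A|_N\le Ch(\xi)\|\alpha\|_{\mathscr C^N}\|\beta\|_{\mathscr C^N}$. The factors $h(\xi)$ cancel, so, with $C$ *independent of $\xi$*,
$$\big\|\langle\hat F,\beta\rangle\,\check\alpha\big\|\le C\,\|\alpha\|_{\mathscr C^N}\|\beta\|_{\mathscr C^N}\|F\|. \tag{8}$$

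By assumption, the support of some $\hat F$ meets $X_J^*$, on which $L_J$ acts transitively. So for each $\xi\in\Xi$ there are $F\in\mathcal H$ and $\beta\in\mathcal D_\xi$ with $\langle\hat F,\beta\rangle\neq0$. Therefore $\check\alpha\in\mathcal H$ for all $\alpha\in\mathcal D_\xi$, and
$$w(\xi)=\sup\{\|\check\alpha\|:\alpha\in\mathcal D_\xi,\ \|\alpha\|_{\mathscr C^N}\le1\}$$
is positive and finite. For $\alpha,\beta\in\mathcal D_\xi$ and $F\in\mathcal H$, we obtain
$$\|\check\alpha\|\le w(\xi)\|\alpha\|_{\mathscr C^N},\qquad w(\xi)\,|\langle\hat F,\beta\rangle|\le C\|\beta\|_{\mathscr C^N}\|F\|. \tag{9}$$

**Step 2: the weight.** Fix an even, non-negative $\theta\in\mathcal D_0$ with $\theta(0)>0$ and $\int\theta^2=1$. Take its support so small that $\rho=\widehat{\theta^2}$ is positive on $B$. Write $\theta_\xi=\theta(.-\xi)$.

Let $\xi,\xi'\in\Xi$ have all $|\xi'_i|/|\xi_i|$ in $[1/2,2]$, and choose $A\in L_J$ with $A\xi=\xi'$. The function $F=\check\theta_\xi\circ A^\top$ satisfies $\|F\|\le Cw(\xi)$ and
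$$\langle\hat F,\theta_{\xi'}\rangle=\int\theta(\eta)\,\theta(A\eta)\,d\eta\ge c>0 .$$
So (9) gives $w(\xi')\le Cw(\xi)$.

Fix unit vectors $o_i\in X_i$. For any $\xi\in\mathbb R^d$, put $\omega(\xi)=w\big((2^{j_i}o_i)_i\big)$, where $2^{j_i}$ is the least power of two not below $\max(2,|\xi_i|)$. Then $\omega$ is measurable and doubling, and $\omega\asymp w$ on $\Xi$.

**Step 3: orthogonality.** We have $M_{\theta_\xi}F=\int e_\xi(b)\,\check\theta(b)\,\tau_bF\,db$. Plancherel's theorem for functions with values in the Hilbert space $\mathcal H$, together with (3), gives
$$\int\|M_{\theta_\xi}F\|^2\,d\xi=\int|\check\theta(b)|^2\,\|\tau_bF\|^2\,db\asymp\|F\|^2. \tag{10}$$

**Step 4: the second inclusion.** Let $u$ be high-pass with $\hat u\in\mathscr C_c^\infty$. A partition of unity and Step 1 show that $u\in\mathcal H$. Moreover $\theta_\xi\hat u=0$ unless $\xi\in\Xi$. By (10), (9), Sobolev's inequality and (1),
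$$\|u\|^2\le C\int\omega(\xi)^2\,\|\theta_\xi\hat u\|_{\mathscr C^N}^2\,d\xi\le C\sum_{|p|\le N+d}\int\omega^2\,|\partial^p\hat u|^2 .$$
Smooth truncation of $\hat u$ extends this to all high-pass $u\in\mathcal S$.

Let $\chi=\bigotimes\chi_i$ and $\gamma=\bigotimes\gamma_i$, with the functions of Appendix A.2. For $v\in\mathcal S$, the function $u=M_\gamma(\chi v)$ is high-pass and equals $v$ on $B$, by (6). As all derivatives of $\gamma$ are bounded,
$$\|u\|\le C\sum_{|p|\le N+d}\|x^p\chi v\|_\omega\le C\|v\|_\omega .$$
In particular $|\int\hat v|=|u(0)|\le C\|\omega\hat v\|_{L^2}$ for all $v\in\mathcal S$, which forces $\omega^{-2}\in L^1$. Thus $\mathcal W^\omega=\mathcal H_\kappa$ for a mixed Matérn kernel $\kappa$. By density, $v\mapsto u$ extends to a bounded map $\mathcal H_\kappa\to\mathcal H$ that preserves the values on $B$.

**Step 5: the first inclusion.** Let $F\in\mathcal H$ be high-pass. Then $\widehat{\rho F}(\xi)=\langle\hat F,\theta_\xi^2\rangle$ vanishes outside $\Xi$. On $\Xi$, apply (9) to $M_{\theta_\xi}F$ and $\beta=\theta_\xi$ to get
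$$\omega(\xi)\,|\widehat{\rho F}(\xi)|\le C\|M_{\theta_\xi}F\| .$$
By (10), $\rho F\in\mathcal W^\omega$. Multiplying by a test function equal to $1/\rho$ on $B$ gives $F|_B\in\mathcal H_\kappa|_B$. ∎

### A.4 Proof of Theorem 14

As $E_\alpha(r_*\mu)=E_\alpha(\mu)\prod r_i^{\alpha_i}$, (ii) implies (i). Assume (i). By Theorems 4 and 13, we may replace $k$ by a sum of elementary kernels of which exactly one has type $[n]$. Let $\lambda$ be the density of that term.

**The factor $c$.** We may take $c(r)=\|r_*\mu_0\|_k$ for a fixed non-zero $\mu_0\in\mathcal M^\circ$. This function is positive and continuous, and $c(rr')\asymp c(r)c(r')$. So $2^{-j}\log c(r^{2^j})$ converges uniformly. Its limit is continuous, turns products into sums, and stays at a bounded distance from $\log c$. Hence $c(r)^2\asymp\prod r_i^{\alpha_i}$ for some real numbers $\alpha_i$.

**The term of type $[n]$.** Let $\mu_i\neq0$ be a measure on $B_i$ with a density in $\mathscr C_c^\infty$ whose moments vanish up to a high order. Put $\mu_I=\bigotimes_{i\in I}\mu_i$. If $\lambda'$ is the density of a term of type $I$, then
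$$\int|\hat\mu_I(r\xi)|^2\lambda'(\xi)\,d\xi\ \asymp\ \lambda'\big((o_i/r_i)_{i\in I}\big)\prod_{i\in I}r_i^{-d_i}. \tag{11}$$
To see this, substitute $\eta=r\xi$. By (1), the quotient $\lambda'(\eta/r)/\lambda'(o/r)$ and its inverse are at most $C\prod\max(|\eta_i|,1/|\eta_i|)^s$. This bound is integrable against $|\hat\mu_I|^2$.

With enough vanishing moments, only the term of type $[n]$ contributes to $\|r_*\mu_{[n]}\|_k$. So (11) gives
$$\lambda(\xi)\asymp\prod_i(1+|\xi_i|)^{-d_i-\alpha_i}.$$
Integrability forces $\alpha_i>0$. Now replace $\mu_i$ by $\delta_z-\delta_0$, with $0\neq z\in B_i$, and rescale feature $i$ only. This yields
$$\int_{X_i}r^{-2}\,|e_\xi(rz)-1|^2(1+|\xi|)^{-d_i-\alpha_i}\,d\xi\le Cr^{\alpha_i-2}.$$
By Fatou's lemma, the lower limit of the left side as $r\to0$ is positive, and it is infinite if $\alpha_i=2$. Hence $\alpha_i<2$.

**The other terms.** Consider a term of type $I\ne[n]$, with polynomial space $\Pi$ and density $\lambda'$. Let $J=[n]\setminus I$ and $\nu_z=\bigotimes_{i\in J}(\delta_{z_i}-\delta_0)$ for $z\in B_J$.

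Suppose first that every $\nu_z$ annihilates $\Pi$. Expanding $\nu_z(q)=0$ writes each $q\in\Pi$ as a sum of functions that omit a feature. The semi-norm of this term then vanishes on $\mathcal M^\circ$.

Otherwise, apply (i) to $\nu_z\otimes\mu_I$ for a suitable $z$, rescaling only the features in $I$. By (11), $\lambda'(\xi)\le C\prod_{i\in I}(1+|\xi_i|)^{-d_i-\alpha_i}$. On $B$, the RKHS of this term is then contained in that of the term of type $[n]$, which is a tensor product of Sobolev spaces.

Altogether, $\|\mu\|_k^2\asymp\int|\hat\mu|^2\lambda$ on $\mathcal M^\circ$.

**Low frequencies.** Let $\nu$ be a measure of mass zero on $B_i$, and let $\kappa_i$ have density $(1+|\xi|)^{-d_i-\alpha_i}$. The functions $\chi_i(e_\xi-1)/|\xi|$ with $0<|\xi|\le1$ are bounded in $\mathcal H_{\kappa_i}$. So $|\hat\nu(\xi)|\le C|\xi|\,\|\nu\|_{\kappa_i}$ for these $\xi$. As $\alpha_i<2$, it follows that
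$$\int|\hat\nu(\xi)|^2\,|\xi|^{-d_i-\alpha_i}\,d\xi\asymp\|\nu\|_{\kappa_i}^2 .$$
For $\mu\in\mathcal M^\circ$, fixing all frequencies but $\xi_i$ turns $\hat\mu$ into such a $\hat\nu$. Applying the estimate to one feature after another gives $\int|\hat\mu|^2\lambda\asymp E_\alpha(\mu)$. ∎
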